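# Minimax Regret for Tracking Unknown Targets under Hard Constraints and Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known, controllable, disturbance-free linear plant starts at rest and must follow a target without leaving a compact convex set of states and inputs that contains the origin in its interior. The target is generated by an unknown time-varying linear system with bounded state and bounded transition matrices. Its dynamics have total variation at most $V\le T$ over $T$ steps, and it is measured in Gaussian noise of known level $\sigma\in[0,1]$. For quadratic and other strongly convex tracking costs, we give a controller whose dynamic regret against the clairvoyant constrained optimum is
$$\tilde{\mathcal O}\big(1+T^{1/3}V^{2/3}+\sigma^{8/5}T^{3/5}V^{2/5}\big).$$
It solves only convex programs, never violates a constraint, and is not told $V$. For $V\gtrsim T^{-1/2}$, both polynomial terms are necessary already for a saturated scalar integrator and a third-order target. In that range, the same controller is also worst-case optimal, up to logarithms, for general convex costs. Its guarantee extends to arbitrary bounded targets through their squared distance to the model class.

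## 1 Introduction

A vehicle that follows a moving target has to anticipate it. Consider the plant and cost
$$x_{t+1}=Ax_t+Bu_t,\qquad J=\sum_{t=0}^{T-1}f(\xi_t,r_t),\qquad \xi_t=(x_t,u_t),\tag{1}$$
where the target $r_t$ is produced by an unknown exosystem
$$z_t=S_tz_{t-1},\qquad r_t=Hz_t.\tag{2}$$

Tsiamis et al. (2024) proposed to measure the difficulty of this task by the variation of the target's *dynamics*, $V_T=\sum_t\|S_t-S_{t-1}\|$. A target on a circle travels a distance of order $T$, yet has $V_T=0$. For quadratic costs, exact measurements and no constraints, their algorithm PLOT has dynamic regret $\mathcal O(\sqrt{TV_T}+\log T)$. They name model predictive control (MPC) as a natural application, and leave open output tracking, non-quadratic costs and targets that do not obey the model.

Their analysis uses the fact that the unconstrained optimal input is linear in the future targets, with exponentially decaying weights. Saturation destroys this structure. Measurement noise is a second obstacle, because it also corrupts the regressors. We determine the best possible regret when both are present.

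### 1.1 Contribution

**Minimax rates.** Under the assumptions of Section 2, for $T^{-1/2}\lesssim V\le T$ and $0\le\sigma\le1$, the minimax regret is as follows, up to logarithms.

| Cost | Exact measurements | Added by noise |
|---|---|---|
| Curved, e.g. quadratic state or output tracking | $T^{1/3}V^{2/3}$ | $\sigma^{8/5}T^{3/5}V^{2/5}$ |
| General convex | $T^{2/3}V^{1/3}$ | $\sigma^{4/5}T^{4/5}V^{1/5}$ |

The upper bounds hold for every admissible plant and cost. The lower bounds hold on explicit scalar plants, against all randomized controllers. The first entry improves on the polynomial rate of PLOT despite the constraints. With constant noise and $V\ll T$, no controller attains PLOT's rate.

**One algorithm.** A single controller attains the whole table, with a causal filter in front of it when $\sigma>0$. It chooses its horizon from data. We make no assumption on the active constraints, on decay of sensitivity, or on regularity of the value function.

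**Targets outside the model.** The main bound is pathwise and holds for every bounded target. For curved costs, a model mismatch costs only its squared $\ell_2$ norm, up to logarithms.

### 1.2 Organization and Notation

Section 2 states the problem, Section 3 the algorithm, and Section 4 the results. Related work and all proofs are in the Appendix.

Intervals are sets of integers, $T\ge3$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\xi^+=Ax+Bu$ and call a sequence with $x_{t+1}=\xi_t^+$ a *trajectory*. Positive constants $c,C$ may change from line to line. They never depend on $T$, $V$, $\sigma$ or the particular target. For a fixed plant and fixed cost constants, the constants in the upper bounds are polynomial in the parameters $d,M,D,n_r$ below. The notation $\tilde{\mathcal O}$ also hides powers of $\log T$.

## 2 Problem Statement

At time $t$ the controller reads a measurement $y_t\in\mathbb R^{n_r}$ of the target and chooses $u_t$ so that $\xi_t\in\mathcal Z$. Targets lie in the ball $\mathbb B_D\subset\mathbb R^{n_r}$ of radius $D$. The plant, the set $\mathcal Z$ and the function $f$ are known.

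**Assumption 2.1 (Plant).** The pair $(A,B)$ is controllable and $x_0=0\in\mathbb R^n$. The set $\mathcal Z$ is compact and convex, with the origin in its interior.

**Assumption 2.2 (Convex cost).** On $\mathcal Z\times\mathbb B_D$, the cost $f$ is continuous, takes values in $[0,F]$, is convex in $\xi$, and is $G$-Lipschitz in $r$.

These two assumptions hold throughout. A cost is *curved* if it also satisfies the next one.

**Assumption 2.3 (Curvature).** There are a matrix $\Gamma$ and constants $\beta,\kappa$ such that:

1. $f(\xi,r)-\|\Gamma\xi\|^2$ is convex in $\xi$.
2. $|f(\xi,r)-f(\xi',r)-f(\xi,r')+f(\xi',r')|\le\beta\|\Gamma(\xi-\xi')\|\,\|r-r'\|$.
3. Every trajectory, constrained or not, satisfies $\|x_t\|^2\le\kappa\sum_{j=t}^{t+n-1}\|\Gamma\xi_j\|^2$.

For example, $\|C_yx-r\|_Q^2+\|u\|_R^2+f_0(\xi)$ is curved if $Q,R\succ0$, the pair $(A,C_y)$ is observable, and $f_0\ge0$ is continuous and convex. For a cost that is only convex, we set $\Gamma=0$.

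**Definition 2.4 (Target class).** Fix $d$, $D$ and $M\ge1$. The class $\mathcal T(V)$ consists of the outputs of (2) on $[0,T)$ with $z_t\in\mathbb R^d$ and
$$\|H\|\le1,\quad\|z_t\|\le D,\quad\|S_t\cdots S_{s+1}\|\le M\ \ (s<t),\quad\sum_{t=2}^{T-1}\|S_t-S_{t-1}\|\le V.$$
For $I=[a,b]$, let $v(I)=\sum_{t=a+2}^b\|S_t-S_{t-1}\|$.

The state $z_t$ is hidden, and $H$ and $S_t$ are unknown. The autoregressive targets of Tsiamis et al. (2024), under their boundedness and stability assumptions, belong to this class in companion form.

### 2.1 Control Objective

Let $J^*$ be the least cost of a trajectory in $\mathcal Z$ that starts at $x_0=0$ and is chosen with knowledge of the whole target. The dynamic regret is $\mathcal R=J-J^*$.

> **Problem.** Find the smallest worst-case regret over $\mathcal T(V)$ among causal controllers that always satisfy the constraints, and attain it without knowing $V$.

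## 3 Committed Adaptive Predictive Tracking

The algorithm, CAPT, works in epochs. An epoch has a start time $\tau$ and a scale $h\in\{1,2,4,\dots\}$. It plans $2h$ steps and executes at most $h$ of them.

**Target prediction.** Let $L=d\lceil d\log(2d)\rceil$ and $K=10M\sqrt L$, and set $y_t=0$ for $t<0$. We fit scalar coefficients at a stride equal to the planning horizon:
$$\hat c\in\arg\min_{\|c\|_1\le K}\ \sum_{t=\tau-Lh}^{\tau-1}\Big\|y_t-\sum_{i=1}^Lc_iy_{t-2hi}\Big\|^2.\tag{3}$$
For $t\in[\tau,\tau+2h)$, the forecast $\hat r_t$ is the projection of $\sum_i\hat c_iy_{t-2hi}$ onto $\mathbb B_D$. It uses only measurements taken before $\tau$. The residual is $g_t=y_t-\sum_i\hat c_iy_{t-2hi}$.

**Planning.** Let $\mathcal X_\nu$ be the set of states that can be steered to the origin in $\nu$ steps within $\mathcal Z$, and let
$$\mathcal Z_\nu=\{\xi\in\mathcal Z:\xi^+\in\mathcal X_\nu\}.$$
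Both sets are compact and convex. We take $\nu=n+\lceil\log T/\log(1/\rho)\rceil$, where $\rho\in(0,1)$ is a plant constant defined in Appendix B. The plan is
$$\hat\xi\in\arg\min\Big\{\sum_{t=\tau}^{\tau+2h-1}f(\xi_t,\hat r_t):\ \xi\text{ is a trajectory in }\mathcal Z_\nu\text{ from }x_\tau\Big\}.\tag{4}$$
This is a convex program with $\mathcal O(h\nu)$ variables. It is feasible whenever $x_\tau\in\mathcal X_\nu$, and following it keeps the state in $\mathcal X_\nu$. The constraints therefore hold whatever the measurements are.

**Algorithm 1 (CAPT).** Begin with $(\tau,h)=(0,1)$ and run epochs until time $T$.

1. Solve (3) and (4).
2. For $t=\tau,\dots,\tau+h-1$, read $y_t$. If $h>1$ and $\sum_{j=\tau-Lh}^{t}\|g_j\|^2>1/h$, *abort* and start the epoch $(t,h/2)$. Otherwise apply $\hat u_t$.
3. If no abort occurred, the epoch is *complete*. Start the epoch $(\tau+h,2h)$.

An epoch may abort before applying any input. The algorithm needs $T,d,M,D$, and has no parameter that depends on $V$ or on curvature.

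## 4 Dynamic Regret and Optimality

**Theorem 4.1 (Dynamic regret).** Let $r_t\in\mathbb B_D$ and $y_t\in\mathbb R^{n_r}$ be arbitrary sequences. For any $V\ge0$ and any $\bar r\in\mathcal T(V)$, put
$$\mathcal N=\sum_{t=0}^{T-1}\big(\|r_t-\bar r_t\|^2+\|y_t-\bar r_t\|^2\big).$$
Under Assumptions 2.1 and 2.2, CAPT satisfies all constraints and
$$\mathcal R\le C\,T^{2/3}V^{1/3}+C\sqrt{T\mathcal N}+C(1+V+\mathcal N)\log^4T.$$
If the cost is curved, then
$$\mathcal R\le C\,T^{1/3}V^{2/3}+C(1+V+\mathcal N)\log^4T.$$

An exactly measured target in $\mathcal T(V)$ has $\mathcal N=0$. Raw noisy measurements would give $\mathcal N$ of order $\sigma^2T$, so we filter them first.

**Theorem 4.2 (Noisy measurements).** Let Assumptions 2.1 and 2.2 hold, and let $r\in\mathcal T(V)$ with $V\le T$. Let $y_t=r_t+\eta_t$, where the $\eta_t$ are independent $N(0,\sigma^2\mathbf I)$ and $\sigma\in[0,1]$ is known. Put
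$$\varepsilon=(V/T)^{1/3}+\sigma^{4/5}(V/T)^{1/5}.$$
Run CAPT on the output of the causal filter of Appendix E, which does not use $V$. Then $\mathbb E\mathcal R=\tilde{\mathcal O}(1+\sigma\sqrt T+T\varepsilon)$. For curved costs, $\mathbb E\mathcal R=\tilde{\mathcal O}(1+T\varepsilon^2)$.

**Theorem 4.3 (Lower bounds).** Let $x_{t+1}=x_t+u_t$, $\mathcal Z=[-2,2]^2$ and $(d,M,D)=(3,3,9)$, with measurements as in Theorem 4.2. There are absolute constants $c,C_0>0$ with the following property. If $C_0T^{-1/2}\le V\le T$ and $\sigma\in[0,1]$, then every causal, possibly randomized controller that satisfies the constraints has

- $\sup_{r\in\mathcal T(V)}\mathbb E\mathcal R\ge cT\varepsilon^2$ for the curved cost $(x-r)^2+u^2$;
- $\sup_{r\in\mathcal T(V)}\mathbb E\mathcal R\ge cT\varepsilon$ for the convex cost $|u|-2xr+36$.

For $V\ge T^{-1/2}$ we have $T\varepsilon^2\ge1$ and $T\varepsilon\ge\sqrt T$. Hence Theorems 4.2 and 4.3 match up to logarithms.

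Theorem 4.1 rests on two lemmas. Let $\Psi_t(x)$ be the least true cost on $[t,T)$ of a trajectory in $\mathcal Z_\nu$ from $x$, with $\Psi_T=0$. An epoch that applies inputs on $[\tau,s)$ has *loss*
$$\Delta=\sum_{t=\tau}^{s-1}f(\hat\xi_t,r_t)+\Psi_s(\hat x_s)-\Psi_\tau(x_\tau).$$
The losses sum to $J-\Psi_0(0)$. Write $e_t=\|r_t-\hat r_t\|$.

**Lemma 4.4 (Loss of an epoch).** Every epoch satisfies
$$\Delta\le C\nu+C\sum_{t=\tau}^{s-1}e_t^{\,j}\tag{5}$$
with $j=1$, and also with $j=2$ for curved costs. If $m\ge2\nu$ and $s+m\le\min\{\tau+2h,T\}$, then
$$\Delta\le C+C\sum_{t=\tau}^{s+m-1}e_t,\qquad\text{and for curved costs}\qquad\Delta\le\frac Cm+C\sum_{t=\tau}^{s+m-1}e_t^2.\tag{6}$$

Bound (6) needs a forecast that stays accurate *after* its plan has been abandoned. The next lemma supplies this. Fix $\bar r$ and an exosystem that generates it. The *window* of an epoch is $I=[\tau-3Lh,\tau+2h)$, and the epoch is *interior* if $I\subseteq[0,T)$. In that case let $v=v(I)$, and let $\omega$ be the part of the sum $\mathcal N$ over $I$.

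**Lemma 4.5 (Residuals).** In an interior epoch,
$$\sum_{t=\tau-Lh}^{\tau+h-1}\|g_t\|^2\le C(h^3v^2+\omega).\tag{7}$$
Moreover, for $\tau\le s\le\tau+h$ and $1\le m\le h$,
$$\sum_{t=s}^{s+m-1}\|g_t\|^2\le C\Big(\sum_{t=\tau-Lh}^{s-1}\|g_t\|^2+m^3v^2+\omega\Big).\tag{8}$$

To see where the exponents come from, suppose that the variation is spread evenly, so that $v\approx hV/T$. By (7), epochs complete up to the scale $h\approx(T/V)^{1/3}$. There are then $T/h$ epochs. Each loses $\mathcal O(1)$ for convex costs and $\mathcal O(1/h)$ for curved costs.

**Remark 4.6 (The price of saturation).** In the unconstrained, noiseless setting of Tsiamis et al. (2024), predict $k$ steps ahead by (3) with $h=k$. For interior windows, (7) bounds the squared error by $C\min\{1,k^3v^2\}\le Ck^{3/2}v$. Summing over time gives $C(k+k^{5/2}V)$. Their reduction from control to prediction weights these sums exponentially in $k$, so the regret is $\mathcal O(1+V)$. This agrees with shifting bounds for noiseless regression (Herbster and Warmuth, 2001). At $V=1$, constraints thus raise the minimax regret from a constant to order $T^{1/3}$.

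## 5 Conclusion

The variation of the target dynamics determines the worst-case regret under hard constraints and measurement noise, up to logarithms. One controller attains it by fitting a forecast, committing to a plan, and doubling or halving its horizon. We have not optimized the logarithms or the dependence on $d$, and we have not tested the method experimentally. Uncertain plants, plant disturbances and constraints that move with the target are not covered.

## Appendix A: Additional Related Work

**Online control.** Without constraints, Foster and Simchowitz (2020) obtain polylogarithmic static regret. Baby and Wang (2022) obtain the rate $T^{1/3}V^{2/3}$ in the variation of a comparator policy, and Tsiamis et al. (2024) suggest transferring it to their setting. There the exponent reflects statistical estimation. In Theorem 4.3 it appears without any noise. With constraints, Li et al. (2021) compete with a fixed policy, and Nonhoff and Müller (2021) pay for the path length of the optimal steady states.

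**Predictive control.** Lin et al. (2022) bound the regret of constrained MPC with supplied forecasts. They require small forecast errors and conditions on the active constraints that make sensitivity decay exponentially. Cheng et al. (2026) analyze adaptive replanning under perturbation assumptions of that kind. Navsalkar et al. (2026) learn target dynamics for a nonlinear plant with input constraints. Their comparator is an MPC policy that knows the target dynamics, and they assume a Lipschitz value function and policy. Our plant is linear, but our comparator is the full clairvoyant optimum.

Committing to part of a plan is established in online optimization (Chen et al., 2016), as is a $1/W$ benefit from $W$ steps of lookahead (see Lin et al., 2019). The set $\mathcal Z_\nu$ is a backup-trajectory constraint, as in Wabersich and Zeilinger (2018). Comparing optimal paths through their multipliers is the value-loss method of turnpike theory (McKenzie, 1976).

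**Prediction.** Multiples of the characteristic polynomial with small coefficients appear in Ghai et al. (2020). Data-driven restarts under a variation budget appear in Baby and Wang (2019). The filter and scale selection in Appendix E follow Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2009). We prove the version needed for $\mathcal T(V)$.

## Appendix B: Constrained Control Properties

Let $D_x$ be the largest value of $\|x\|$ on $\mathcal Z$. By controllability, there is $K_0$ with $(A+BK_0)^n=0$. The *response* to a sequence $(w_t)$ is
$$\zeta_t=\sum_{j=0}^{n-1}\begin{bmatrix}\mathbf I\\K_0\end{bmatrix}(A+BK_0)^jw_{t-j}.$$
Its state at time $t$ is $\zeta_{t-1}^++w_t$.

Choose $\varrho>0$ such that $\zeta_t\in\mathcal Z$ whenever $w_{t-n+1},\dots,w_t$ have norm at most $\varrho$. Setting all later $w$ to zero shows that in fact $\zeta_t\in\mathcal Z_\nu$. Fix $\rho\in(0,1)$ with $(1-\rho)\rho^{-n}D_x\le\varrho$.

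**Lemma B.1.**

1. *(Leaving.)* From any $x\in\mathcal X_\nu$, a trajectory in $\mathcal Z_\nu$ reaches the origin in $\nu$ steps.
2. *(Joining.)* For any trajectory $\xi$ in $\mathcal Z_\nu$ on $[a,b)$, there is another, $\tilde\xi$, with $\tilde x_a=0$ and $f(\tilde\xi_t,r)\le f(\xi_t,r)+F\rho^{t-a}$ for all $t$ and $r$.
3. $\Psi_0(0)\le J^*+F(1+\nu)$.

*Proof.* Part 1 holds because $\mathcal X_j\subseteq\mathcal X_\nu$ for $j\le\nu$.

For the other parts, take a trajectory $\xi$ and weights $\theta_t\in(0,1]$. Let $\zeta$ be the response to $w_t=(\theta_t-\theta_{t-1})x_t$ for $t>a$, with $w_t=0$ for $t\le a$. Direct substitution shows that
$$\tilde\xi_t=(1-\theta_t)\xi_t+\zeta_t$$
is a trajectory from $(1-\theta_a)x_a$. If $\|w_{t-j}\|\le\varrho\theta_t$ for $0\le j<n$, then $\tilde\xi_t$ is a convex combination of $\xi_t$ and $\zeta_t/\theta_t\in\mathcal Z_\nu$.

This condition holds for $\theta_t=\rho^{t-a}$, by the choice of $\rho$. Convexity of $f$ then gives part 2.

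It also holds for $\theta_t=\min\{1,\rho^{b-t}\}$ with $b=a+\nu-n$. This choice uses $\xi$ only on $[a,b]$ and gives $\tilde x_{a+\nu}=0$. Hence $(1-\rho^{\nu-n})x_a\in\mathcal X_\nu$ whenever $\xi_a,\dots,\xi_b\in\mathcal Z$.

If $\xi^*$ attains $J^*$, it follows that $(1-\rho^{\nu-n})\xi_t^*\in\mathcal Z_\nu$ for $t<T-\nu$. Follow this scaled trajectory and then leave. Convexity and $\rho^{\nu-n}\le1/T$ give part 3. ∎

The next lemma shows that the multipliers of the dynamics are bounded on average over short intervals.

**Lemma B.2.** Let $\xi^\star$ minimize $\Lambda(\xi)=\sum_{t=a}^{b-1}f(\xi_t,r'_t)$ over trajectories in $\mathcal Z_\nu$ from a given $x_a\in\mathcal X_\nu$, where $r'_t\in\mathbb B_D$. Let $a\le s$, $m\ge2\nu$, $s+m\le b$ and $\mathcal K=[s+\nu,s+m)$. There are vectors $\lambda_k$ with $\sum_{k\in\mathcal K}\|\lambda_k\|\le Cm$ such that
$$\Lambda(\xi)\ge\Lambda(\xi^\star)+\sum_{k\in\mathcal K}\langle\lambda_k,w_k\rangle+\sum_{t=a}^{b-1}\|\Gamma(\xi_t-\xi_t^\star)\|^2$$
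for every sequence $\xi$ in $\mathcal Z_\nu$ from $x_a$ whose jumps $w_t=x_t-\xi_{t-1}^+$ vanish outside $\mathcal K$.

*Proof.* Let $\varphi(w)$ be the least cost of such a sequence with prescribed jumps $w$. This function is convex and nonnegative.

Suppose that all $\|w_k\|\le\varrho$. Follow $\xi^\star$ until $s$, leave during $[s,s+\nu)$, follow the response to $w$ during $[s+\nu,s+m+n)$, and then join $\xi^\star$. Truncate at $b$ if necessary. This gives
$$\varphi(w)-\varphi(0)\le F\big(m+n+(1-\rho)^{-1}\big)\le Cm.$$
So $\varphi$ is finite near zero and has a subgradient $\lambda$ there. Choosing each $w_k$ of norm $\varrho$ in the direction of $\lambda_k$ gives $\varrho\sum_k\|\lambda_k\|\le Cm$.

By the subgradient inequality, $\xi^\star$ minimizes $\Lambda(\xi)-\sum_k\langle\lambda_k,w_k\rangle$ over the convex set of all these sequences. This function remains convex after subtracting $\sum_t\|\Gamma\xi_t\|^2$. Its quadratic growth around the minimizer is the stated inequality. ∎

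### B.1 Proof of Lemma 4.4

Let $\xi^\circ$ attain $\Psi_\tau(x_\tau)$. Write $f_t=f(\cdot,r_t)$ and $\hat f_t=f(\cdot,\hat r_t)$. With all sums over $t\in[\tau,k)$, define
$$U_k=\sum\big[f_t(\hat\xi_t)-f_t(\xi_t^\circ)\big],\quad\hat U_k=\sum\big[\hat f_t(\xi_t^\circ)-\hat f_t(\hat\xi_t)\big],\quad E_k=\sum\|\Gamma(\hat\xi_t-\xi_t^\circ)\|^2.$$
Assumptions 2.2 and 2.3 give, respectively,
$$U_k+\hat U_k\le2G\sum e_t,\qquad U_k+\hat U_k\le\tfrac12E_k+\tfrac{\beta^2}2\sum e_t^2.\tag{9}$$

*Proof of (5).* Leave from $\hat x_s$ and join $\xi^\circ$. This shows $\Delta\le U_s+C\nu$. Next, follow $\xi^\circ$ until $s$, leave, and join $\hat\xi$. This trajectory is feasible in (4), so quadratic growth around $\hat\xi$ gives $E_s\le\hat U_s+C\nu$. Add the two inequalities and use (9).

*Proof of (6).* Let $k\in\mathcal K=[s+\nu,s+m)$ and $\delta_k=\|\hat x_k-x_k^\circ\|$.

Apply Lemma B.2 to the problem defining $\Psi_s(\hat x_s)$. Test it on the sequence that follows $\hat\xi$ before $k$ and $\xi^\circ$ from $k$ on. This gives $\Delta\le U_k+\|\lambda_k\|\delta_k$.

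Apply it also to (4), with multipliers $\hat\lambda$. Test it on the sequence that follows $\xi^\circ$ before $k$ and $\hat\xi$ from $k$ on. This gives $E_k\le\hat U_k+\|\hat\lambda_k\|\delta_k$.

We have $|\mathcal K|\ge m/2$, and the norms of the multipliers sum to at most $Cm$. Hence, for a constant $C_1$, at least $m/4$ indices $k$ satisfy
$$\Delta+E_k\le U_k+\hat U_k+C_1\delta_k.\tag{10}$$
Since $\delta_k\le2D_x$, any one of them gives the first bound in (6).

For curved costs, choose $N\ge m/(4n)$ such indices $k_1<\dots<k_N$, at least $n$ apart. Put
$$q_i=\Delta-\frac{\beta^2}2\sum_{t=\tau}^{s+m-1}e_t^2+\frac12E_{k_i}.$$
It suffices to prove $q_1\le C/m$, so assume $q_1>0$. The $q_i$ are nondecreasing, and (9) and (10) give $q_i\le C_1\delta_{k_i}\le\bar q:=2C_1D_x$. The difference $\hat\xi-\xi^\circ$ is a trajectory, so part 3 of Assumption 2.3 yields
$$q_{i+1}-q_i\ge\frac{\delta_{k_i}^2}{2\kappa}\ge c_1q_i^2,\qquad c_1=\frac1{2\kappa C_1^2}.$$
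Therefore $1/q_i-1/q_{i+1}\ge c_1/(1+c_1\bar q)$. Summing and using $1/q_N\ge1/\bar q$ gives $1/q_1\ge cN$, as required. ∎

## Appendix C: Proofs for Prediction

**Lemma C.1 (Recurrence at every stride).** Let $(S_t)$ be as in Definition 2.4. Let $I=[a,b]\subseteq[0,T)$ and $v=v(I)$, and let $k\ge1$ satisfy $Lk\le b-a$. There is $c\in\mathbb R^L$ with $\|c\|_1\le K$ and the following property. If a sequence on $[t-Lk,t]\subseteq I$ satisfies $\|\alpha_j\|\le D'$ and $\|\alpha_j-S_j\alpha_{j-1}\|\le\delta$, then
$$\Big\|\alpha_t-\sum_{i=1}^Lc_i\alpha_{t-ik}\Big\|\le2ML(1+K)\,k\,(\delta+D'v).$$

*Proof.* If $MLkv>1/2$, take $c=0$. Otherwise put $S=S_b$. For $j\le Lk$,
$$S^j-S_b\cdots S_{b-j+1}=\sum_{i=1}^jS^{i-1}(S-S_{b-i+1})\,S_{b-i}\cdots S_{b-j+1}.$$
By induction, $\|S^j\|\le M+2M^2jv\le2M$. Hence the eigenvalues $\mu_1,\dots,\mu_d$ of $S^k$ have modulus at most $R_0=(2M)^{1/L}$.

Let $N=L/d$, $\gamma=1-1/d$, and
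$$q(w)=(1-w)\sum_{i=0}^{N-1}(\gamma w)^i=\frac{1-w}{1-\gamma w}\big(1-(\gamma w)^N\big).$$
On the unit disc,
$$|q|\le\frac{2(1+\gamma^N)}{1+\gamma}\le\Big(1+\frac1d\Big)\Big(1+\frac1{2d}\Big)\le e^{3/(2d)}.$$
Define real coefficients by $\prod_jq(\mu_jw)=1-\sum_{i=1}^Lc_iw^i$. This product has modulus below $5$ on $|w|=1/R_0$. Parseval's identity and Cauchy–Schwarz give $\|c\|_1\le5R_0^L\sqrt L=K$.

The polynomial $w^L-\sum_ic_iw^{L-i}$ is divisible by $\prod_j(w-\mu_j)$. By Cayley–Hamilton, $S^{Lk}=\sum_ic_iS^{(L-i)k}$.

Finally, $\|\alpha_j-S\alpha_{j-1}\|\le\delta+D'v$. For $0\le i\le L$, the vector $\alpha_{t-ik}$ is therefore within $2MLk(\delta+D'v)$ of $S^{(L-i)k}\alpha_{t-Lk}$. Combining this with the matrix identity proves the lemma. ∎

### C.1 Proof of Lemma 4.5

Write $\bar r_t=Hz_t$. On $[\tau-Lh,\tau+2h)$, put $\alpha_t=z_t-\sum_i\hat c_iz_{t-2hi}$. Then $\|\alpha_t\|\le(1+K)D$, and
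$$\alpha_t-S_t\alpha_{t-1}=\sum_i\hat c_i(S_t-S_{t-2hi})z_{t-1-2hi}$$
has norm at most $KDv$. By Minkowski's inequality,
$$\sum_{t=\tau-Lh}^{\tau+2h-1}\|g_t-H\alpha_t\|^2\le(1+K)^2\omega.\tag{11}$$

Apply Lemma C.1 to $\alpha$ with stride $m$. The coefficients are scalars, so they commute with $H$. For $t\in[s,s+m)$ we obtain
$$\|H\alpha_t\|\le\sum_i|c_i|\,\|H\alpha_{t-im}\|+Cmv.$$
All indices on the right lie in $[\tau-Lh,s)$. Taking the $\ell_2$ norm over $t$ and using (11) proves (8).

Now apply Lemma C.1 to $z$ with stride $2h$. It gives a feasible point of (3) with objective at most $C(h^3v^2+\omega)$, and $\hat c$ does at least as well. Adding (8) with $s=\tau$ and $m=h$ proves (7). ∎

## Appendix D: Regret of the CAPT Algorithm

We prove Theorem 4.1. By Lemma B.1, $\mathcal R\le C\nu+\sum\Delta$, where the sum is over epochs. Epochs that apply no input have zero loss.

**Step 1: Counting epochs.** Two epochs of scale $h$ start at least $h/2$ steps apart. Indeed, a complete epoch lasts $h$ steps, and after an abort the scale returns to $h$ only through a complete epoch of scale $h/2$. Reaching scale $h$ takes at least $h-1$ steps, so $h\le T$ and there are $\mathcal O(\log T)$ scales.

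At a fixed scale, each time therefore lies in at most $C$ windows, and at most $C$ epochs are not interior. Summing over the interior epochs of that scale,
$$\sum v\le CV,\qquad\sum\omega\le C\mathcal N.\tag{12}$$

By (7), an interior epoch can abort only if $h^2v+h\omega\ge c$. So there are at most $C(1+h^2V+h\mathcal N)$ aborts at scale $h$. Between two complete epochs of scale $h$ there is an abort at scale $2h$. The number of epochs of scale $h$ thus satisfies
$$N_h\le C\min\{T/h,\ 1+h^2V+h\mathcal N\}.\tag{13}$$

**Step 2: Errors during execution.** Consider an epoch that acts on $[\tau,s)$ with $s>\tau$. Projection onto $\mathbb B_D$ gives $e_t\le\|g_t\|+\|r_t-y_t\|$. If $h>1$, the test was passed at time $s-1$, so
$$\sum_{t=\tau-Lh}^{s-1}\|g_t\|^2\le1/h.\tag{14}$$
If $h=1$, then $e_\tau\le2D$. In either case, since $s-\tau\le h$,
$$\sum_{t=\tau}^{s-1}e_t^{\,j}\le C+C\sum_{t=\tau}^{s-1}\|r_t-y_t\|^j,\qquad j=1,2.\tag{15}$$
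The execution intervals are disjoint. Over all epochs, the last sum totals at most $\sqrt{2T\mathcal N}$ for $j=1$ and $2\mathcal N$ for $j=2$. Both amounts fit within the respective bounds of the theorem, so we omit these contributions below.

**Step 3: Irregular epochs.** Call an epoch *regular* if it is interior and
$$\chi:=1/h+\sqrt v+\omega\le1/(2\nu).$$
An irregular interior epoch has $h<6\nu$, or $v>(6\nu)^{-2}$, or $\omega>(6\nu)^{-1}$. By (12) and (13), each scale has at most $C(1+\nu^2V+\nu\mathcal N)$ irregular epochs. Each loses at most $C\nu$, by (5) and (15). Their total loss is at most $C(1+V+\mathcal N)\log^4T$.

**Step 4: Regular epochs.** In a regular epoch with $s>\tau$, take $m=\lfloor1/\chi\rfloor$. Then $2\nu\le m\le h$, $s+m\le\tau+2h\le T$, and $m^3v^2\le\chi$. By (8) and (14),
$$\sum_{t=\tau}^{s+m-1}e_t^2\le C\chi,\qquad\sum_{t=s}^{s+m-1}e_t\le C\sqrt{m\chi}\le C.$$

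For convex costs, (6) and (15) bound the loss of each regular epoch by $C$. Summing (13) over dyadic $h$ gives
$$\sum_hN_h\le C\big(\log T+T^{2/3}V^{1/3}+\sqrt{T\mathcal N}\big),$$
which proves the first claim.

For curved costs, (6) gives $\Delta\le C\chi$. By Cauchy–Schwarz and (12), the regular epochs of scale $h$ lose at most $C(N_h/h+\sqrt{N_hV}+\mathcal N)$. Insert (13) and use $\sqrt{hV\mathcal N}\le hV+\mathcal N$. The result is at most
$$C(1+V+\mathcal N)+C\min\big\{hV,\ T/h^2+\sqrt{TV/h}\big\}.$$
The minimum vanishes if $V=0$. Otherwise, use its first entry for $h\le(T/V)^{1/3}$ and its second for larger $h$. Both geometric sums are at most $CT^{1/3}V^{2/3}$. This proves the second claim. ∎

## Appendix E: Noisy Measurements

We prove Theorem 4.2. If $\sigma=0$, the filter is the identity. Otherwise put $\bar\sigma=2\sigma\sqrt{n_r\log(6n_rT^3)}$.

**Estimation at one scale.** Let $m\in\{1,2,4,\dots\}$ and $\ell=4Lm$, with $2\ell<T$. For a vector sequence $g$, define the seminorm
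$$[g]_t=\max_{0\le k<\ell}\Big\|\frac1\ell\sum_{j=0}^{\ell-1}e^{2\pi\mathrm ijk/\ell}g_{t-j}\Big\|.$$
Let $\mathcal F_m$ be the set of real filters on the lags $[0,\ell)$ whose unnormalized discrete Fourier transform has $\ell_1$ norm at most $K_1=4L^3K^2$. Fourier inversion shows that every $\phi\in\mathcal F_m$ satisfies
$$\|\phi\|_1\le K_1,\qquad\|(\phi*g)_t\|\le K_1[g]_t.\tag{16}$$

Scale $m$ is *available* at time $t$ if $t\ge2\ell$. In that case, solve the convex program $\hat\phi\in\arg\min_{\phi\in\mathcal F_m}[y-\phi*y]_t$ and set $r_t^{(m)}=(\hat\phi*y)_t$.

A union bound over at most $3n_rT^2$ scalar Gaussian variables shows that, with probability at least $1-1/T$,
$$\|\eta_s\|\le\bar\sigma\ \text{ for all }s,\qquad[\eta]_s\le\bar\sigma/\sqrt m\ \text{ for all }m\text{ and }s\ge\ell-1.$$
We work on this event. Let $v_t(m)=v([t-2\ell,t])$. We claim that, for a constant $C_2\ge1$ computable from $d,M,D$,
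$$\|r_t^{(m)}-r_t\|\le C_2\big(m\,v_t(m)+\bar\sigma/\sqrt m\big).\tag{17}$$

For each stride $k\in[m,2m)$, Lemma C.1 gives a filter with coefficient $c_i$ at lag $ik$. Let $\psi$ be the average of these $m$ filters. For fixed $i$ the lags $ik$ are distinct, so $\|\psi\|_2\le LK/\sqrt m$. Also $\|\psi\|_1\le K$.

The filter $\phi^\circ=\psi*\psi$ is supported in $[0,\ell)$. By Parseval's identity, its transform has $\ell_1$ norm $\ell\|\psi\|_2^2\le K_1$. Hence $\phi^\circ\in\mathcal F_m$. Its residual is
$$g^\circ=r-\phi^\circ*r=(r-\psi*r)+\psi*(r-\psi*r).$$
By Lemma C.1, this has norm at most $b:=Cm\,v_t(m)$ on $(t-\ell,t]$.

Put $g=r-\hat\phi*r$. For every $\phi\in\mathcal F_m$ we have $[\eta-\phi*\eta]_t\le(1+K_1)\bar\sigma/\sqrt m$. Optimality of $\hat\phi$ therefore gives
$$[g]_t\le b+2(1+K_1)\bar\sigma/\sqrt m.$$
Since convolutions commute,
$$r_t-r_t^{(m)}=(g^\circ-\hat\phi*g^\circ)_t+(\phi^\circ*g)_t-(\hat\phi*\eta)_t.$$
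Applying (16) to the three terms proves (17).

**Choice of scale.** Add an always available scale $m=1/2$, with $r_t^{(1/2)}=y_t$. Around each available $r_t^{(m)}$, place the closed ball of radius $2C_2\bar\sigma/\sqrt m$. Intersect these balls in increasing order of $m$, and output any point $\check y_t$ of the last nonempty intersection.

Call $m\ge1$ *good* at time $t$ if it is available and $m^{3/2}v_t(m)\le\bar\sigma$. The scale $1/2$ is always good. Every scale below a good scale is good, and the ball of a good scale contains $r_t$. If $m_t$ is the largest good scale, it follows that
$$\|\check y_t-r_t\|\le4C_2\bar\sigma/\sqrt{m_t}.$$

We have $\sum_tv_t(m)\le8LmV$. If $m_t=m$, then $2m$ is not good at $t$. This happens at no more than $\min\{T,\ Cm+Cm^{5/2}V/\bar\sigma\}$ times. Hence
$$\sum_t\|\check y_t-r_t\|^2\le C\bar\sigma^2\log T+C\sum_m\min\Big\{\frac{\bar\sigma^2T}m,\ \bar\sigma m^{3/2}V\Big\}\le C\big(\bar\sigma^2\log T+\bar\sigma^{8/5}T^{3/5}V^{2/5}\big).$$

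Apply Theorem 4.1 with measurements $\check y$ and with $\bar r=r$, noting that $V\le T\varepsilon^2\le2T\varepsilon$. Off the noise event, $\mathcal R\le FT$, which adds at most $F$ to the expectation. ∎

## Appendix F: Lower Bounds

We prove Theorem 4.3 by bounding the average regret over a random target. Taking $C_0$ large makes both $T$ and $T^{1/3}V^{2/3}$ as large as needed.

Fix an integer $\ell\ge1$ and a height $\theta\le1$. Form $N=\lfloor(T-1)/(2\ell)\rfloor$ blocks, starting at $t_j=2\ell j$ for $0\le j<N$. With independent uniform signs $b_j$, let
$$s_{t_j+i}=b_j\theta\big(1-|i-\ell|/\ell\big),\qquad0\le i<2\ell,$$
and let $s_t=0$ after the last block. In each block, $\sum|s_t|=\theta\ell$ and $\frac23\theta^2\ell\le\sum s_t^2\le\theta^2\ell$.

The target is $r_t=s_t+A_0(-1)^t$, with $A_0\in\{0,6\}$. It is generated by
$$z_t=\sqrt2\begin{bmatrix}s_t\\1\\A_0(-1)^t\end{bmatrix},\qquad S_t=\begin{bmatrix}1&s_t-s_{t-1}&0\\0&1&0\\0&0&-1\end{bmatrix},\qquad H=\tfrac1{\sqrt2}\begin{bmatrix}1&0&1\end{bmatrix}.$$
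Here $\|z_t\|\le9$, the transition matrices have norm at most $3$, and the variation is at most $4N\theta/\ell\le2T\theta/\ell^2$.

### F.1 The noise-free terms

Take $\ell=\lceil(T/V)^{1/3}\rceil$ and $\theta=1/(2\ell)$. Then $r\in\mathcal T(V)$ and $\lfloor N/3\rfloor\ge cT/\ell$.

Let $(a_t)$ be any bounded process such that $a_{t_j}$ is independent of $b_j$ for each $j$. Within block $j$ we have $2\sum s_ta_t\le b_ja_{t_j}+\sum|a_{t+1}-a_t|$. Consequently,
$$\mathbb E\sum_{t=0}^{T-1}\big(|a_{t+1}-a_t|-2s_ta_t\big)\ge0.\tag{18}$$
Group the blocks into disjoint consecutive triples. A triple is *positive* if all three signs are $+1$, which has probability $1/8$.

**Convex cost.** Let $A_0=0$. By (18) with $a=x$, every causal controller has $\mathbb EJ\ge36T$. A clairvoyant controller can set $x_t=1$ on $(t_j,t_j+6\ell)$ for each positive triple starting at $t_j$, and $x_t=0$ elsewhere. On each such triple it gains $3$ and pays $2$. Hence
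$$\mathbb E\mathcal R\ge\lfloor N/3\rfloor/8\ge cT^{2/3}V^{1/3}.$$

**Quadratic cost.** Let $A_0=6$. Write $x_t=(-1)^t+a_t$ and $\delta_t=(-1)^t(a_{t+1}-a_t)$, so that $(-1)^tu_t=\delta_t-2$. The input constraint is equivalent to $0\le\delta_t\le4$, and thus forces $\delta_t=|a_{t+1}-a_t|$. Summation by parts gives
$$-2\sum_{t<T}(-1)^ta_t=\sum_{t<T}\delta_t-a_0+(-1)^Ta_T.$$
Expanding the cost and using this identity, we obtain
$$J=J_0+\sum_{t<T}\big(a_t^2+\delta_t^2+|a_{t+1}-a_t|-2s_ta_t\big)-5a_0+5(-1)^Ta_T,$$
where $J_0=\sum_{t<T}\big[(s_t+5(-1)^t)^2+4\big]$ does not depend on the controller. Saturation has produced a first-order charge for moving the offset $a_t$. Since $a_0=-1$ and $|a_T|\le5$, inequality (18) gives $\mathbb E(J-J_0)\ge-C$ for every causal controller.

A clairvoyant controller can set $a_t=\mu:=1/(16\ell)$ on $(t_j,t_j+6\ell)$ for each positive triple, and $a_t=0$ at all other $t\ge1$. The offset rises only at even times and falls only at odd times, so this is feasible. The initial step contributes a constant to $J-J_0$. Each positive triple contributes at most
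$$6\ell\mu^2+2\mu^2+2\mu-3\mu\le-\frac1{32\ell}.$$
Hence $\mathbb E\mathcal R\ge\lfloor N/3\rfloor/(256\ell)-C\ge cT^{1/3}V^{2/3}$.

Both arguments hold for every $\sigma$.

### F.2 The noise terms

We may assume $\sigma^{4/5}(V/T)^{1/5}\ge C_3(V/T)^{1/3}$ for a large absolute constant $C_3$, since otherwise Section F.1 proves the theorem. Take
$$A_0=0,\qquad\ell=\lceil(2\sigma T/V)^{2/5}\rceil,\qquad\theta=\sigma/\sqrt\ell.$$
Then $r\in\mathcal T(V)$, $N\ge cT/\ell$, and $\theta\ge c\,\sigma^{4/5}(V/T)^{1/5}$. Also $\ell\ge C_3^{1/2}(T/V)^{1/3}$. For large $C_3$ we therefore have $\ell\ge5$ and $\theta\ell\ge28$.

Reveal all measurements to the controller in advance. Each bump has $\ell_2$ norm at most $\sigma$, so every test of its sign errs with probability at least $\Pr(N(0,1)>1)>1/7$. The posterior mean $\bar b_j=\mathbb E[b_j\mid y]$ thus satisfies $\mathbb E\bar b_j^2\le\mathbb E|\bar b_j|\le5/7$.

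**Quadratic cost.** The expected tracking cost in a block is at least
$$\mathbb E(1-\bar b_j^2)\sum s_t^2\ge\tfrac4{21}\theta^2\ell.$$
The clairvoyant choice $x_t=s_t$ pays only $2\theta^2/\ell\le\frac2{25}\theta^2\ell$. Hence $\mathbb E\mathcal R\ge cT\theta^2$.

**Convex cost.** Since $|x_t|\le2$, the expected gain $\mathbb E\sum2x_ts_t$ in a block is at most $\frac{20}7\theta\ell$. A clairvoyant controller takes $x_t=2b_j$ inside block $j$ and $x_t=0$ at its endpoints, for a net gain of $4\theta\ell-4$. The difference is at least $\frac87\theta\ell-4\ge\theta\ell$. Hence $\mathbb E\mathcal R\ge cT\theta$.

Taking the larger of the bounds from Sections F.1 and F.2 proves Theorem 4.3. ∎
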